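# An Elementary Proof of Exactness for the Riemannian Laplace Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian Laplace Approximation samples a posterior by following geodesics with Gaussian initial velocities. Yu et al. (2024) showed that, with the Fisher metric, an invariant prior and the Hausdorff MAP, it is exact for models that are diffeomorphic with a Gaussian. The existing arguments carry the Gaussian case across an isometry and rely on general results from Riemannian geometry. We prove the whole theorem from the definitions, using two applications of the product rule to the standardized residual of the model. The first yields the metric, the posterior, the MAP and the Hessian together. The second integrates the geodesic equation. The proof needs only multivariate calculus and the behaviour of Gaussians under affine maps.

## 1 INTRODUCTION

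The Laplace Approximation (LA) replaces a posterior by a Gaussian centred at its maximum a posteriori (MAP) estimate (Tierney and Kadane, 1986). It is cheap, but it cannot represent curved or skewed targets. Bergamin et al. (2023) made it more flexible by using the Gaussian draws as initial velocities of geodesics. Yu et al. (2024) proposed the Fisher metric for this purpose and named the resulting method RLA-F. Their main exactness result, Theorem 3, says that RLA-F makes no error on a reparameterized Gaussian model, however nonlinear the reparameterization.

Their proof treats an untransformed Gaussian and then transports the metric, prior, MAP, velocities, exponential map and Hessian. The transformation law of the Fisher information is cited, and the correspondence between exponential maps is taken as known. Da Costa et al. (2025, Theorem 1) prove the sampling part for a pullback of the Euclidean metric, without reference to a prior or a MAP. They use flatness and a theorem from do Carmo (1992) to show that the exponential map is itself an isometry. David (2026, Proposition 1) likewise obtains the exponential map of a particular regression model from a global isometry.

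We instead compute with a single function, the standardized residual, and show that it is standard normal both under the posterior and under RLA-F. The two identities involved are classical. One is the Gauss–Newton decomposition of a least-squares Hessian (see Martens, 2020). The other is the geodesic equation of a pulled-back Euclidean metric, which Gzyl (2020, Section 3), for example, integrates in the same way. Our contribution is to reduce the entire theorem to these two identities, and we derive both in full.

## 2 PRELIMINARIES

### 2.1 Riemannian geometry

Let $\Theta\subseteq\mathbb R^D$ be open. A metric is a $C^1$ field $G(\theta)$ of symmetric positive-definite matrices. We write $\partial_i=\partial/\partial\theta^i$ and $\partial_{ij}=\partial_i\partial_j$, and we sum over repeated indices. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are always Euclidean.

**Geodesic paths.** A geodesic is a $C^2$ curve $\theta(t)$ satisfying

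$$
G_{lk}\,\ddot\theta^k+\tfrac12\big(\partial_iG_{jl}+\partial_jG_{il}-\partial_lG_{ij}\big)\,\dot\theta^i\dot\theta^j=0,\qquad l=1,\dots,D. \tag{1}
$$

This is the usual equation $\ddot\theta^k+\Gamma^k_{ij}\dot\theta^i\dot\theta^j=0$ multiplied by $G$. The exponential map $\operatorname{Exp}_{\hat\theta}(v)$ is the value at $t=1$ of the solution with $\theta(0)=\hat\theta$ and $\dot\theta(0)=v$.

**Hausdorff MAP.** The density of a posterior with respect to the Riemannian volume is

$$
\pi^G(\theta\mid y)=\frac{\pi(\theta\mid y)}{\sqrt{\det G(\theta)}}.
$$

A maximizer of this density is called a Hausdorff MAP (Yu et al., 2024; see also Jermyn, 2005).

### 2.2 Riemannian LA

The Fisher Information Matrix (FIM) of a model is

$$
G(\theta)=\mathbb E_{Y\mid\theta}\big[-\nabla^2\log\pi(Y\mid\theta)\big], \tag{2}
$$

and the Jeffreys prior has density proportional to $\sqrt{\det G}$ (Jeffreys, 1946). RLA-F finds the Hausdorff MAP $\hat\theta$, draws $v\sim\mathcal N(0,G(\hat\theta)^{-1})$, and returns $\operatorname{Exp}_{\hat\theta}(v)$. It is *exact* if the law of this output is the posterior.

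## 3 EXACTNESS OF RIEMANNIAN LA

### 3.1 Model and prior

Let $\phi:\mathbb R^D\to\Theta$ be a $C^2$ diffeomorphism and let $S$ be symmetric and positive definite. The model in Theorem 3 of Yu et al. (2024) is

$$
Y\mid\theta\sim\mathcal N(\psi,S),\qquad \psi=\phi^{-1}(\theta),\qquad\text{with observed value } Y=\mu. \tag{3}
$$

The case of $N$ independent observations is included by taking their mean as $\mu$ and replacing $S$ by $S/N$.

Yu et al. ask for an invariant prior and give the proof for the Jeffreys prior. We use the term in its classical sense (see Hartigan, 1964): any relabelling of parameter and data that preserves the model changes the prior by at most a constant factor. Priors may be improper, and their densities are positive and continuous. We need only the relabellings $(\psi,Y)\mapsto(b-\psi,b-Y)$. For the prior density $p$ of $\psi$, they give constants $c_b$ with

$$
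p(b-\psi)=c_b\,p(\psi)\qquad\text{for all } b,\psi\in\mathbb R^D. \tag{4}
$$

### 3.2 Main result

The proofs of both statements below are in Section 5 of the Supplement.

**Theorem 1** (Yu et al., 2024, Theorem 3). *Give model (3) the Jeffreys prior or any other invariant prior, and let $G$ be its FIM. Then:*

1. *the posterior is the image of $\mathcal N(\mu,S)$ under $\phi$;*
2. *the unique Hausdorff MAP is $\hat\theta=\phi(\mu)$, and $-\nabla^2\log\pi^G(\hat\theta\mid\mu)=G(\hat\theta)$;*
3. *$\operatorname{Exp}_{\hat\theta}$ is defined on all of $\mathbb R^D$, and RLA-F is exact.*

The proof works with the standardized residual and its Jacobian,

$$
r(\theta)=S^{-1/2}\big(\phi^{-1}(\theta)-\mu\big),\qquad J=[\,\partial_1r\ \cdots\ \partial_Dr\,]. \tag{5}
$$

The negative Hessian of the log-likelihood is $J^\top J$ plus a term linear in $r$. That term vanishes on average, which gives the metric, and it vanishes at the MAP, which gives the Hessian identity. The geodesic equation then says that $r$ has zero acceleration, so

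$$
\operatorname{Exp}_{\hat\theta}(v)=r^{-1}\big(J(\hat\theta)\,v\big). \tag{6}
$$

Thus RLA-F solves $r(\theta)=z$ for a standard normal $z$. Sampling by solving a randomly perturbed equation is also the principle of randomize-then-optimize (Bardsley et al., 2014) and geometric variational inference (Frank et al., 2021).

One may instead read invariance as asking only that the prior, and its contribution to the metric, be specified for $\psi$ and then carried over to $\theta$. This reading allows informative priors and is also covered.

**Corollary 1.** *Suppose that the observed and expected Fisher information for $\psi\in\mathbb R^D$ agree everywhere, as they do in (3). Take any prior for which the posterior of $\psi$ is a Gaussian $\mathcal N(m,C)$. Let $G_\Psi$ be the FIM plus the negative Hessian of the log-prior, both computed in $\psi$. For $\theta=\phi(\psi)$ use the metric $G=A^\top G_\Psi A$, where $A$ is the Jacobian of $\phi^{-1}$. Then the conclusions of Theorem 1 hold with $\mathcal N(m,C)$ in place of $\mathcal N(\mu,S)$ and with $\hat\theta=\phi(m)$.*

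**Example.** For the Squiggle target considered by Yu et al. (2024), $\phi^{-1}(\theta)=(\theta_1,\theta_2+\sin a\theta_1)$ and $\mu=0$. For every $S$, Equation (6) gives

$$
\operatorname{Exp}_0(v)=\big(v_1,\ v_2+av_1-\sin av_1\big).
$$

### 3.3 Scope of the statement

The original theorem is phrased in words, and Theorem 1 follows the conventions of its proof. Two examples show that these conventions cannot be dropped.

**Metric and Hessian.** The metric in Theorem 1 is the FIM alone, and the Hessian is that of $\log\pi^G$. Take $\phi=\exp$ and $S=1$, so that $G(\theta)=\theta^{-2}$ and the Jeffreys prior is $1/\theta$. The negative second derivative of the log-prior is $-\theta^{-2}$. Adding it to the FIM would give zero, which is not a metric. By the same cancellation, the Lebesgue log-posterior has second derivative zero at $\hat\theta$.

**Role of the diffeomorphism.** It is not enough for the posterior to be some diffeomorphic image of a Gaussian. Let $Y$ be exponential with rate $e^\theta$, and observe $Y=1$. Then $G\equiv1$, the Jeffreys prior is flat, and the posterior density is $\exp(\theta-e^\theta)$. Matching quantiles makes this a diffeomorphic image of a Gaussian, and the negative Hessian at the MAP $\hat\theta=0$ even equals $G$. Yet RLA-F returns $\mathcal N(0,1)$. The diffeomorphism must account for the metric as well as the posterior, as it does in (3).

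## 4 DISCUSSION AND CONCLUSIONS

**Main observation.** Theorem 1 follows from differentiating $\|r\|^2$ twice and $J^\top J$ once. Table 1 lists what these two computations replace.

| Step | Yu et al. (2024) | Da Costa et al. (2025) | This paper |
|---|---|---|---|
| Metric | Gaussian case and cited tensor law | Pullback metric assumed | Equation (7), averaged |
| Hessian | Separate transformation rule | Not treated | Equation (7) at $r=0$ |
| Exponential map | Compatibility with isometries, taken as known | Flatness and a cited isometry theorem | Equation (9) |
| Velocities | Transport of tangent vectors | Euclidean isometries and the differential of Exp | $J(J^\top J)^{-1}J^\top=I$ |

*Table 1: Ingredients of the three arguments.*

**On isometries.** The map $r$ is an isometry onto Euclidean space, so the geometric reason for exactness is the one Yu et al. identified. The simplification lies in what is needed to verify it. There is no Gaussian base case, no transformation law for the FIM, and no theorem about connections or curvature. Existence and uniqueness of geodesics also come out of the calculation. For this reason $C^2$ regularity suffices, although the coefficients of (1) may then be merely continuous.

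## References

Bardsley, J. M., Solonen, A., Haario, H., and Laine, M. (2014). Randomize-then-optimize: A method for sampling from posterior distributions in nonlinear inverse problems. *SIAM Journal on Scientific Computing*, 36(4):A1895–A1910.

Bergamin, F., Moreno-Muñoz, P., Hauberg, S., and Arvanitidis, G. (2023). Riemannian Laplace approximations for Bayesian neural networks. In *Advances in Neural Information Processing Systems*, 36:31066–31095.

Da Costa, N., Mucsányi, B., and Hennig, P. (2025). Geometric Gaussian approximations of probability distributions. arXiv:2507.00616.

David, R. P. (2026). When geometry is not enough: Expressivity limits of Fisher-metric Gaussian approximations. arXiv:2612.09160.

do Carmo, M. (1992). *Riemannian Geometry*. Birkhäuser.

Frank, P., Leike, R., and Enßlin, T. A. (2021). Geometric variational inference. *Entropy*, 23(7).

Gzyl, H. (2020). From generalized arithmetic means to geodesics to Hamilton dynamics to Bregman divergences. arXiv:2007.15473.

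Hartigan, J. (1964). Invariant prior distributions. *Annals of Mathematical Statistics*, 35(2):836–845.

Jeffreys, H. (1946). An invariant form for the prior probability in estimation problems. *Proceedings of the Royal Society A*, 186:453–461.

Jermyn, I. H. (2005). Invariant Bayesian estimation on manifolds. *Annals of Statistics*, 33:583–605.

Martens, J. (2020). New insights and perspectives on the natural gradient method. *Journal of Machine Learning Research*, 21(146):1–76.

Tierney, L. and Kadane, J. B. (1986). Accurate approximations for posterior moments and marginal densities. *Journal of the American Statistical Association*, 81(393):82–86.

Yu, H., Hartmann, M., Williams, B., Girolami, M., and Klami, A. (2024). Riemannian Laplace approximation with the Fisher metric. In *Proceedings of AISTATS*, PMLR 238:820–828. arXiv:2311.02766.

---

# Supplementary Materials

## 5 PROOFS

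### 5.1 Theorem 1

**Theorem 1.** *Give model (3) the Jeffreys prior or any other invariant prior, and let $G$ be its FIM. Then:*

1. *the posterior is the image of $\mathcal N(\mu,S)$ under $\phi$;*
2. *the unique Hausdorff MAP is $\hat\theta=\phi(\mu)$, and $-\nabla^2\log\pi^G(\hat\theta\mid\mu)=G(\hat\theta)$;*
3. *$\operatorname{Exp}_{\hat\theta}$ is defined on all of $\mathbb R^D$, and RLA-F is exact.*

*Proof.* The residual $r(\theta)=S^{-1/2}(\phi^{-1}(\theta)-\mu)$ is a $C^2$ diffeomorphism onto $\mathbb R^D$, so its Jacobian $J$ is invertible. Up to a constant, the negative log-likelihood is $\frac12\|r\|^2$, and

$$
\partial_{ij}\,\tfrac12\|r\|^2=\langle\partial_ir,\partial_jr\rangle+\langle r,\partial_{ij}r\rangle. \tag{7}
$$

Replacing $\mu$ by $Y\sim\pi(\cdot\mid\theta)$ leaves the derivatives of $r$ unchanged and gives $r$ mean zero. Averaging (7) therefore yields $G=J^\top J$.

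*Part 1.* The Jeffreys prior is thus proportional to $|\det J|$. So is any invariant prior: in (4), $\psi=b/2$ gives $c_b=1$, and then $\psi=0$ shows that $p$ is constant. Hence

$$
\pi(\theta\mid\mu)\propto e^{-\|r(\theta)\|^2/2}\,|\det J(\theta)|. \tag{8}
$$

By change of variables, this is the law of $r^{-1}(z)=\phi(\mu+S^{1/2}z)$ for $z\sim\mathcal N(0,I)$.

*Part 2.* Dividing (8) by $\sqrt{\det G}$ gives $\pi^G\propto e^{-\|r\|^2/2}$. This is maximal exactly where $r=0$, that is, at $\hat\theta=\phi(\mu)$. There the last term of (7) vanishes, so $-\nabla^2\log\pi^G=J^\top J=G$.

*Part 3.* Apply the product rule to $G_{ij}=\langle\partial_ir,\partial_jr\rangle$. Four of the six terms in the following combination cancel, leaving

$$
\partial_iG_{jl}+\partial_jG_{il}-\partial_lG_{ij}=2\langle\partial_lr,\partial_{ij}r\rangle. \tag{9}
$$

The left side of (1) is therefore

$$
\Big\langle\partial_lr,\ \partial_kr\,\ddot\theta^k+\partial_{ij}r\,\dot\theta^i\dot\theta^j\Big\rangle=\Big\langle\partial_lr,\ \frac{d^2}{dt^2}\,r(\theta(t))\Big\rangle .
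$$

The vectors $\partial_lr$ form a basis, so $\theta(t)$ is a geodesic if and only if $r(\theta(t))$ is affine in $t$. Write $\hat J=J(\hat\theta)$. The unique geodesic starting at $\hat\theta$ with velocity $v$ is then $r^{-1}(t\hat Jv)$, which is defined for all $t$ and gives (6).

If $v\sim\mathcal N(0,G(\hat\theta)^{-1})$, then $z=\hat Jv$ is a centred Gaussian with covariance $\hat J(\hat J^\top\hat J)^{-1}\hat J^\top=I$. By Part 1, the output $r^{-1}(z)$ has the posterior law. $\square$

### 5.2 Corollary 1

*Proof.* Since the observed and expected information agree, $G_\Psi$ is the negative Hessian of the log-posterior of $\psi$, which is $C^{-1}$. (Yu et al. use this observation for their Theorem 2.) So $G=A^\top C^{-1}A$, and the posterior of $\theta$ is the image of $\mathcal N(m,C)$ under $\phi$. These are the metric and posterior of Theorem 1 with $(m,C)$ in place of $(\mu,S)$. The density $\pi^G$ and the output of RLA-F depend only on the metric and the posterior, so all three conclusions carry over. $\square$
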